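# Exponential Constants in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for globally observable games, and for degenerate locally observable games, contain a constant bounded by roughly $k^{d/2}$, where $k$ is the number of actions and $d$ the number of outcomes. Lattimore and Szepesvári conjectured that exponential dependence on $d$ cannot be avoided. We prove this, already for three actions. We also determine the base of the exponential asymptotically, for all relative sizes of the action, outcome and signal sets. When $k$ is large and $d\gg k$, the worst-case constant is $((1-o(1))k)^{d/2}$. In the other regimes we improve the upper bound and match it. The main tool turns a zero-one matrix with a large determinant into a slightly larger one with an almost equally large entry in its inverse.

## 1 Introduction

A finite partial monitoring game consists of a loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a signal matrix $\Phi\in\Sigma^{k\times d}$, both public. An adversary fixes outcomes $x_1,\dots,x_n\in[d]$ in advance. In round $t$ the learner plays $A_t\in[k]$ and sees nothing but $\Phi_{A_tx_t}$. The minimax regret is

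$$
\mathfrak R_n^*=\inf_\pi\ \sup_{x_1,\dots,x_n}\ \max_{a\in[k]}\ \mathbb E\left[\sum_{t=1}^n(\mathcal L_{A_tx_t}-\mathcal L_{ax_t})\right],
$$

where $\pi$ ranges over policies. Suppose each action produces at most $m$ different signals.

Lattimore and Szepesvári [2020a] showed that exploration by optimisation has regret $O(mk^{3/2}\sqrt{n\log k})$ in non-degenerate locally observable games. For the other learnable games their bounds depend on the size of the loss difference estimators, which they bound by $d^{1/2}k^{d/2}$. They expected exponential dependence on $d$ to be necessary, but gave no example.

Our main contribution is to identify the worst case. Fix $k\ge3$ and $d,m\ge2$. Let $r=\min\{d,\,1+k(m-1)\}$, and let $m_1,\dots,m_k$ be positive integers that differ by at most one and satisfy $\sum_a(m_a-1)=r-1$. Define

$$
H=\sqrt{\frac{r^r}{\prod_{a=1}^k m_a^{m_a}}}\ \le\ k^{r/2}. \tag{1}
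$$

Consider games with $k$ actions, at most $d$ outcomes and at most $m$ signals per action. Let $\mathfrak R_n^{\rm loc}$ and $\mathfrak R_n^{\rm glo}$ be the suprema of $\mathfrak R_n^*$ over those that are locally and globally observable, respectively.

**Theorem 1.** *There is a number $V=V(k,r)\ge1$ such that for all $n\ge1$,*

$$
\begin{aligned}
\tfrac1{350}\min\{n,\,V\sqrt n\}&\le\mathfrak R_n^{\rm loc}\le 2rk^{3/2}H\sqrt{8n\log k},\\
\tfrac1{350}\min\{n,\,(Vn)^{2/3}\}&\le\mathfrak R_n^{\rm glo}\le 3(2rkHn)^{2/3}(\log k)^{1/3},
\end{aligned}
$$

*and the following hold.*

*(a) For every $\delta>0$ there is a $k_0$ such that $V\ge e^{-\delta r}H$ whenever $\min\{k,d\}\ge k_0$.*

*(b) If $k-1$ is a prime power, then $V\ge c_k(k-1)^{(1-1/k)r/2}$, where $c_k>0$ depends only on $k$.*

*(c) If $k=3$, then $V\ge1.32^{\,r-6}$.*

Both lower bounds use independent and identically distributed outcomes. The second holds for a game without duplicates in which every action is Pareto optimal. Table 1 evaluates the theorem in the main regimes. Since $(k-1)^{1-1/k}\ge k-1-\log k$, its second row shows that, for such $k$, the base $k$ in $k^{d/2}$ cannot be reduced by more than $1+\log k$.

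| Regime | Worst-case constant |
|---|---|
| $k=3$ | between $1.32^{\,r-6}$ and $3^{r/2}$ |
| $k-1$ a prime power | between $c_k(k-1)^{(1-1/k)r/2}$ and $k^{r/2}$ |
| $k\to\infty$ and $r/k\to\infty$ | $\big((1-o(1))k\big)^{r/2}$ |
| $k\to\infty$, $m$ fixed, $d>k(m-1)$ | $\big((1+o(1))\frac{m-1}{m^{m/(m-1)}}\,k\big)^{k(m-1)/2}$ |
| $d\to\infty$ and $k\ge d$ | $\big((1+o(1))\,d/4\big)^{d/2}$ |

**Table 1.** The constant $C$ in the worst-case rates $C\sqrt n$ and $(Cn)^{2/3}$, up to factors polynomial in $k$ and $r$.

**Related work.** The dependence of the regret on $n$ is given by the classification theorem [Bartók et al., 2014; Lattimore and Szepesvári, 2019a]. The published lower bounds that we know of are polynomial in the size of the game. The closest is that of Lattimore and Szepesvári [2019a], which grows linearly with the number of signals. The exponential conjecture also appears in Lattimore and Szepesvári [2019b]. Later upper bounds retain the size of the estimators [Tsuchiya et al., 2023, 2024] or use related alignment constants [Kirschner et al., 2023; Di Gennaro et al., 2025].

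The closest combinatorial work concerns the largest entry in the inverse of an $N\times N$ zero-one matrix [Graham and Sloane, 1984]. Building on Håstad [1994], Alon and Vũ [1997] showed that it is $N^{(1/2+o(1))N}$. With our Proposition 3, their matrices give games with constant $d^{(1/2-o(1))d}$ and about $d$ actions. Theorem 1 needs matrices that respect a budget of actions and signals, and it needs the exact base. As a by-product, the largest entry is $(N/4)^{N/2}e^{o(N)}$ for all $N$. Alon and Vũ reach this precision for powers of two, while their bounds for general $N$ differ by an exponential factor.

**Approach.** We encode a signal matrix as a zero-one matrix with coloured columns. A standard two-point argument converts a large entry of its inverse into a regret lower bound. By Cramer's rule such entries are bounded by determinants, and our task is to reverse this inequality. A matrix with a large determinant typically stretches many directions by a moderate amount. We feed the output of each direction into the input of the next, so that the stretches multiply. For fixed $k$ the directions are eigenvectors of an explicit matrix. For large $k$ they come from the Smith normal form, after a random perturbation has concentrated the determinant in a few invariant factors.

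## 2 Notation and concepts

Logarithms are natural, and $\|A\|_\infty$ is the largest absolute value of an entry of $A$.

**Observability.** The cell of an action is the set of outcome distributions under which it minimises the expected loss. An action is Pareto optimal if its cell has full dimension, and degenerate if its cell is non-empty and has lower dimension. Actions with identical losses are duplicates. Two Pareto optimal actions are neighbours if their cells meet in codimension one. A game is globally observable if every pair of neighbours $a,b$ admits a function $w$ with

$$
\mathcal L_{ax}-\mathcal L_{bx}=\sum_{c=1}^k w(c,\Phi_{cx})\qquad\text{for all outcomes }x. \tag{2}
$$

It is locally observable if $w(c,\cdot)$ can be taken to vanish unless the loss vector of $c$ is a convex combination of those of $a$ and $b$.

Suppose these functions can be chosen with $\|w\|_\infty\le v$. Lattimore and Szepesvári [2019b, Theorems 11 and 12] prove that

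$$
\mathfrak R_n^*\le vk^{3/2}\sqrt{8n\log k}
\qquad\text{and}\qquad
\mathfrak R_n^*\le3(nkv)^{2/3}(\log(k)/2)^{1/3} \tag{3}
$$

in the local and global cases, respectively.

**Designs.** A *type* is a vector $\mathbf m=(m_1,\dots,m_k)$ of positive integers. Its *order* is $|\mathbf m|=\sum_a(m_a-1)$. It is *balanced* if its entries differ by at most one. We write $g^{(k)}$ for the type with $k$ entries equal to $g$.

A *design* of type $\mathbf m$ is a square zero-one matrix with $m_a-1$ columns of colour $a$, in which no row has ones in two columns of the same colour. Rows will become outcomes, colours will become actions and columns will become signals. Define

$$
D(\mathbf m)=\max_M|\det M|,\qquad V(\mathbf m)=\max_M\|M^{-1}\|_\infty,
$$

where $M$ ranges over invertible designs of type $\mathbf m$. Define $H(\mathbf m)$ by (1) with $r=|\mathbf m|+1$. The number $V$ in Theorem 1 is $V(m_1,\dots,m_k)$.

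Both $D$ and $V$ are at least one. Neither decreases when an entry of $\mathbf m$ is increased or a colour is added, since we may take a direct sum with an identity matrix. The function $H$ is also monotone, because $(x+1)^{x+1}/x^x$ is increasing and $r\ge m_a$. Convexity of $x\log x$ gives three further facts:

- Balanced types maximise $H$ for given $k$ and $r$.
- $H(\mathbf m)\le k^{r/2}$.
- If $\mathbf m'$ is obtained by deleting colours with $j$ columns in total, then

$$
\log H(\mathbf m')\ge\log H(\mathbf m)-\tfrac j2(1+\log r). \tag{4}
$$

Finally, with $N=k(g-1)$, direct substitution gives

$$
\log H(g^{(k)})\ge\frac N2\left(\log k+\log\Big(1-\frac1g\Big)-\frac{\log g}{g-1}\right). \tag{5}
$$

**Arrays.** An *array* of type $\mathbf m$ has $r=|\mathbf m|+1$ rows and assigns to every row one of $m_a$ levels for each colour $a$. Its matrix consists of a column of ones and, for each colour, the indicators of all levels but one. Changing the omitted level does not change the absolute determinant. If we omit the levels of one fixed row and expand along that row, a design remains, and every design arises in this way. Hence $D(\mathbf m)$ is also the largest absolute determinant of an array.

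The first bound below is the classical one attained by orthogonal arrays [see Cheng, 1980].

**Lemma 2.** *For every type, $D(\mathbf m)\le H(\mathbf m)$ and $V(\mathbf m)\le H(\mathbf m)$.*

*Proof.* Let $W$ be the matrix of an array, and centre each indicator column by subtracting its mean. Suppose the levels of colour $a$ occur $n_1,\dots,n_{m_a}$ times and the last is omitted. The centred columns of this colour have Gram matrix $(n_i\mathbb 1\{i=j\}-n_in_j/r)_{i,j<m_a}$. Its determinant is $\frac1r\prod_{i\le m_a}n_i\le\frac1r(r/m_a)^{m_a}$. By Fischer's inequality,

$$
(\det W)^2\le r\prod_{a=1}^k\frac{r^{m_a-1}}{m_a^{m_a}}=H(\mathbf m)^2.
$$

An entry of the inverse of a design is, up to sign, the determinant of a smaller design divided by a non-zero integer. The second claim follows by monotonicity of $H$. ∎

**Equations.** We often read a matrix $M$ as the system $Mw=y$, so that columns are variables and rows are equations. To *define* a variable $u'=-\sum_{u\in S}u$ means to append the variable $u'$ and the equation $u'+\sum_{u\in S}u=0$. In a design, this is permitted when the variables involved have different colours.

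## 3 From designs to games

We begin with an example. The outcomes are $0,1,\dots,N$ and there are three actions. On outcome $x$, action $a$ reveals the unique member of $\{x,x-1,x-5\}$ congruent to $a$ modulo 3, or $\bot$ if that member is not positive.

The associated design has $M_{xj}=\mathbb 1\{x-j\in\{0,1,5\}\}$ for $x,j\in[N]$, and column $j$ has colour $j$ modulo 3. It is triangular with unit diagonal, so the laws of the signals determine the law of the outcome. The entry $(M^{-1})_{N1}$ is the coefficient of $\zeta^{N-1}$ in $1/(1+\zeta+\zeta^5)$. Replacing $\zeta$ by $-\zeta$ shows that its absolute value is $b_{N-1}$, where

$$
b_0=\dots=b_4=1,\qquad b_i=b_{i-1}+b_{i-5}.
$$

Since $1.32^5<1.32^4+1$, induction gives $b_i\ge1.32^{\,i-4}$. The type is balanced, so taking $N=r-1$ proves Theorem 1(c).

The next proposition supplies the losses. Its proof follows the usual two-point method for partial monitoring [Bartók et al., 2014].

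**Proposition 3.** *Let $M$ be an invertible design of type $\mathbf m$, with $k\ge3$ colours and order $N\ge1$, and let $V=\|M^{-1}\|_\infty$. There are two games with $k$ actions, $N+1$ outcomes and at most $\max_am_a$ signals per action such that, for all $n$:*

*(a) The first is locally observable and has $\mathfrak R_n^*\ge\frac1{350}\min\{n,V\sqrt n\}$.*

*(b) The second is globally observable and has $\mathfrak R_n^*\ge\frac1{350}\min\{n,(Vn)^{2/3}\}$. All its actions are Pareto optimal and none are duplicates.*

*Proof.* **Signals.** The outcomes are $0,\dots,N$. Set $\Phi_{ax}=j$ if $x\ge1$, $M_{xj}=1$ and column $j$ has colour $a$. If there is no such column, set $\Phi_{ax}=\bot$. Because $M$ is invertible, every function of the outcome has the form $\sum_aw(a,\Phi_{ax})$. Thus every loss matrix gives a globally observable game.

Choose a row $j^*$ of $M^{-1}$ containing an entry of absolute value $V$. Relabel the colours so that column $j^*$ of $M$ has colour 3. Let $z_x=(M^{-1})_{j^*x}$ for $x\ge1$, and let $z_0=-\sum_{x\ge1}z_x$. Then

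$$
Z:=\|z\|_1\ge2V,\qquad\sum_{x\ge1}z_xM_{xj}=\mathbb 1\{j=j^*\}.
$$

Consequently, the image of the signed measure $z$ under the signal map of action $a$ is zero for $a\ne3$. For $a=3$ it is $\delta_{j^*}-\delta_\bot$.

**Two environments.** Let $y_x=1$ if $z_x\ge0$ and $y_x=-1$ otherwise. Both signs occur. Choose an outcome $u$ with $\Phi_{3u}=j^*$, and outcomes $u',u''$ with $y_{u'}=-y_u$ and $y_{u''}=-y_0$. For $0<\Delta\le1/4$ define the probability vectors

$$
\nu_\pm=\frac{|z|}{2Z}\pm\frac{\Delta z}{Z}+\frac18(\delta_u+\delta_{u'}+\delta_0+\delta_{u''}).
$$

They satisfy $\langle y,\nu_\pm\rangle=\pm\Delta$. Only action 3 distinguishes them. Its two signal laws differ by $2\Delta/Z$ at each of $j^*$ and $\bot$, and both laws give these signals probability at least $1/8$. Bounding relative entropy by the $\chi^2$-divergence shows that the relative entropy between the two laws is at most $64\Delta^2/Z^2\le16\Delta^2/V^2$.

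**Losses.** For (a), let $\mathcal L_{ax}=(1-\theta_ay_x)/2$, where $\theta_1=1$, $\theta_2=-1$ and the remaining $\theta_a$ are distinct points of $(-1/2,1/2)$. Actions 1 and 2 are the only neighbours, and every other loss vector is a convex combination of theirs. Hence the game is locally observable.

For (b), let $\mathcal L_{ax}=(\theta_a-y_x)^2/4$, where $\theta_1=1/4$, $\theta_2=-1/4$ and the remaining $\theta_a$ are distinct points of $(3/4,1)$. When $y$ has mean $\mu$, the expected loss of action $a$ is $((\theta_a-\mu)^2+1-\mu^2)/4$. Each action is therefore uniquely optimal somewhere, and hence Pareto optimal. Under $\nu_+$, every action $a\ge3$ is suboptimal by at least $1/16$.

In both games, every action other than 1 is suboptimal by at least $\Delta/4$ under $\nu_+$. Action 1 is suboptimal by at least $\Delta/4$ under $\nu_-$.

**Regret.** Fix a policy with worst-case regret $R$, and let $T_a$ count its plays of action $a$. Let $\mathbb P_\pm$ be the law of its actions and signals when outcomes are sampled independently from $\nu_\pm$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ [Lattimore and Szepesvári, 2020b, Theorem 14.2]. With the chain rule for relative entropy, it gives

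$$
2R\ge\frac{n\Delta}8\Big(\mathbb P_+(T_1\le n/2)+\mathbb P_-(T_1>n/2)\Big)
\ge\frac{n\Delta}{16}\exp\left(-\frac{16\Delta^2\,\mathbb E_+[T_3]}{V^2}\right).
$$

Thus $R\ge n\Delta/(32e)$ whenever $\mathbb E_+[T_3]\le V^2/(16\Delta^2)$.

For (a), take $\Delta=\frac14\min\{1,V/\sqrt n\}$, so that this condition always holds. For (b), take $\Delta=\frac14\min\{1,(V^2/n)^{1/3}\}$. If the condition fails, then

$$
R\ge\frac{\mathbb E_+[T_3]}{16}\ge\frac{V^2}{256\Delta^2}\ge\frac{n\Delta}4.
$$

Both claims follow because $128e<350$. ∎

**Remark 4.** Duplicates can replace the degenerate actions in (a). Take $\theta_a=1$ for every $a\ne2$, and use $n-T_2$ in place of $T_1$.

Proposition 3 gives the two regret lower bounds in Theorem 1. The upper bounds follow from (3) and the next proposition.

**Proposition 5.** *Suppose (2) has a solution supported on a set of actions $\mathcal A$. Then it has one supported on $\mathcal A$ with $\|w\|_\infty\le2rH$.*

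*Proof.* Let $y_x=\mathcal L_{ax}-\mathcal L_{bx}$ and fix an outcome $x_0$. Form a matrix $S$ whose rows are the outcomes $x\ne x_0$. Its columns are the indicators of $\{\Phi_{cx}=\sigma\}$, for $c\in\mathcal A$ and each signal $\sigma\ne\Phi_{cx_0}$ of $c$. The rank $N$ of $S$ is at most $r-1$.

Subtracting (2) at $x_0$ shows that $(y_x-y_{x_0})_{x\ne x_0}$ lies in the column space of $S$. Choose an invertible $N\times N$ submatrix $M$. The corresponding columns of $S$ form a basis of this space, and the coefficients in that basis are obtained by applying $M^{-1}$ to a vector in $[-2,2]^N$. Since $M$ is a design, Lemma 2 bounds them by $2NH$. Adding the constant $y_{x_0}$ to the function of one action gives a solution of (2) bounded by $2NH+1\le2rH$. ∎

It remains to prove parts (a) and (b) of Theorem 1, which concern designs alone.

## 4 Games with few actions

Three colours suffice to compute any integer linear form by defining variables. Indeed, from $u$ we can define $-u$ in any other colour. Repeating this produces both $u$ and $-u$ in each of the colours 1, 2 and 3. From $-u$ in colour 1 and $-u'$ in colour 2, we can then define $u+u'$ in colour 3.

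We use this only a bounded number of times. Almost all equations will apply a classical incidence matrix, closely related to Mathon's covers of complete graphs [see Brouwer et al., 1989, §12.5].

*Proof of Theorem 1(b).* Let $q=k-1$ and $\Omega=\mathbb F_q^2\setminus\{0\}$. Colour each vector by the line through the origin that contains it, which uses $k$ colours. For $u,v\in\Omega$ let

$$
A_{uv}=\mathbb 1\{\det(u,v)=1\}.
$$

Row $u$ of $A$ has no ones in the colour of $u$ and exactly one in every other colour. The same holds for $A^\top$.

The entry $(A^\top A)_{vv'}$ equals $q$ if $v=v'$, zero if $v,v'$ are distinct and proportional, and one otherwise. Hence $A^\top A$ has the following eigenvalues:

- $q$ on vectors summing to zero in each colour, with multiplicity $(q+1)(q-2)$;
- $1$ on vectors that are constant in each colour and sum to zero, with multiplicity $q$;
- $q^2$ on constant vectors.

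Put $h=q^2-1$. There is a basis $f_1,\dots,f_h$ of integer eigenvectors, and their eigenvalues satisfy $\prod_i\lambda_i=q^{q(q-1)}$.

Introduce variables $w_0,\dots,w_{2L}\in\mathbb R^\Omega$, coloured by their coordinates, and the equations

$$
w_{2l+1}+Aw_{2l}=0,\qquad w_{2l+2}+A^\top w_{2l+1}=0,\qquad 0\le l<L.
$$

Each scalar equation contains one variable of each colour. Together they imply $\langle f_i,w_{2L}\rangle=\lambda_i^L\langle f_i,w_0\rangle$. Using a number of definitions that depends only on $k$, obtain variables

$$
\xi_1=\langle f_1,w_0\rangle,\qquad
\xi_{i+1}=\langle f_{i+1},w_0\rangle-\langle f_i,w_{2L}\rangle\ \ (1\le i<h),\qquad
\xi_*=\langle f_h,w_{2L}\rangle.
$$

Finally, add the $h$ equations $\xi_1=1$ and $\xi_2=\dots=\xi_h=0$.

The resulting matrix is square, so it is a design. In the homogeneous system, induction on $i$ gives $\langle f_i,w_0\rangle=0$ for all $i$, and then every variable vanishes. The design is therefore invertible. The stated right-hand side is a unit vector, and the same induction gives

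$$
\xi_*=\prod_{i=1}^h\lambda_i^L=q^{q(q-1)L}.
$$

This number is an entry of the inverse.

Each colour is used at most $2L(q-1)+O_k(1)$ times. Thus the design fits within the balanced type of order $r-1$ for some $L\ge r/(2k(q-1))-O_k(1)$. Monotonicity gives $V\ge c_kq^{qr/(2k)}$. Small values of $r$ are covered by $V\ge1$ after decreasing $c_k$. ∎

## 5 From determinants to inverses

The preceding construction needs many more outcomes than actions. To remove this restriction, we show that almost the whole of a determinant can be moved into one entry of an inverse.

**Proposition 6.** *There are universal constants $C$ and $N_0$ with the following property. If $\mathbf m$ has order $N\ge N_0$ and entries at most $m$, and $s\ge Cm^2N^{2/3}\log^{3/2}N$, then*

$$
V(\mathbf m,2^{(s)})\ge e^{-2N^{2/3}}D(\mathbf m).
$$

Here $(\mathbf m,2^{(s)})$ is the type obtained by adding $s$ colours with one column each.

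The first step makes the corank small modulo every prime. Random integer matrices are known to behave in this way [Nguyen and Wood, 2022]. We need to preserve both the colouring and the determinant, for which a variant of the subspace estimate of Odlyzko [1988] suffices.

**Lemma 7.** *Let $M$ be an invertible design of order $N\ge N_0$, whose type has entries at most $m$. There is a design $M'$ of the same type with $|\det M'|\ge e^{-2N^{2/3}}|\det M|$, whose corank modulo every prime is less than $t=\lceil2mN^{2/3}\sqrt{\log N}\rceil$.*

*Proof.* Let $\varepsilon=N^{-1/3}$ and $\beta\in\{\varepsilon/(2m),\varepsilon/m\}$. Call the restriction of a row to one colour a *segment*. Construct $M'$ by treating all segments independently. Keep a segment with probability $1-\varepsilon$, replace it by each unit vector of its colour with probability $\beta$, and otherwise replace it by zero. Every possible value has probability at least $\beta$.

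The rows are independent, so multilinearity gives

$$
\mathbb E[\det M']=\det\big((1-\varepsilon)M+\beta\mathbf 1\mathbf 1^\top\big)=(1-\varepsilon)^N(1+\beta\alpha)\det M,
$$

where $\alpha=\mathbf 1^\top M^{-1}\mathbf 1/(1-\varepsilon)$. Since $2(1+x)-(1+2x)=1$, one of the two choices of $\beta$ has $|1+\beta\alpha|\ge1/3$. Fix that choice.

Let $p$ be prime and let $U\subseteq\mathbb F_p^N$ be a subspace of codimension at least $t$. We claim that any given row lies in $U$ with probability at most $e^{-\beta t/m}$. Let $U_a$ be the span of $U$ and the unit vectors of colours $1,\dots,a$, with $U_0=U$. At least $t/m$ indices have $U_a\ne U_{a-1}$.

Reveal the segments in decreasing order of colour. If the row lies in $U$, then for every $a$ the sum of its segments of colours at least $a$ lies in $U_{a-1}$. When $U_a\ne U_{a-1}$, some unit vector $e$ of colour $a$ is outside $U_{a-1}$. Given the segments already revealed, at least one of the values $0$ and $e$ violates the requirement. It therefore fails with conditional probability at least $\beta$, which proves the claim.

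If $M'$ has corank at least $t$ modulo $p$, then some $t$ rows lie in the span of the other $N-t$. A union bound and independence bound the probability of this by

$$
2^Ne^{-\beta t^2/m}\le2^NN^{-2N}.
$$

Call $M'$ bad if $\det M'\ne0$ and its corank is at least $t$ modulo some prime. Such a prime divides $\det M'$, and $|\det M'|\le N^{N/2}$ by Hadamard's inequality. So there are at most $N^{N/2}$ primes to consider, and bad matrices contribute at most $(2/N)^N$ to $\mathbb E|\det M'|$. Some $M'$ that is not bad therefore satisfies

$$
|\det M'|\ge\tfrac13(1-\varepsilon)^N|\det M|-(2/N)^N\ge e^{-2N^{2/3}}|\det M|.
$$

The last inequality holds for large $N$ because $|\det M|\ge1$. ∎

The second step connects the invariant factors in series.

**Lemma 8.** *Let $M$ be an $N\times N$ zero-one matrix with $|\det M|>1$ and corank at most $t$ modulo every prime. By appending at most $t$ rows and equally many columns, with entries in $\{0,\dots,N^2+1\}$, one can obtain an invertible matrix whose inverse has an entry of absolute value $|\det M|$.*

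*Proof.* Write the Smith normal form as

$$
M=P\operatorname{diag}(1,\dots,1,\delta_1,\dots,\delta_\tau)\,Q,
$$

where $P$ and $Q$ are unimodular and $1<\delta_1\mid\delta_2\mid\dots\mid\delta_\tau$. The corank modulo a prime dividing $\delta_1$ is $\tau$, so $\tau\le t$. Let $B_0$ consist of the last $\tau$ columns of $P$, and $C_0$ of the last $\tau$ rows of $Q$. Then

$$
C_0M^{-1}B_0=\Lambda:=\operatorname{diag}(1/\delta_1,\dots,1/\delta_\tau).
$$

Write $\{\cdot\}$ for the entrywise fractional part, and set $B=M\{M^{-1}B_0\}$ and $C=\{C_0M^{-1}\}M$. Their entries lie in $[0,N]$. Moreover, $B=B_0-MX$ and $C=C_0-YM$ for integer matrices $X$ and $Y$. Hence $B$ and $C$ are integer matrices, and so is

$$
E=CM^{-1}B-\Lambda=-C_0X-YB_0+YMX.
$$

The entries of $CM^{-1}B=C\{M^{-1}B_0\}$ lie in $[0,N^2]$, and those of $\Lambda$ lie in $[0,1)$. Thus the entries of $E$ lie in $\{0,\dots,N^2\}$.

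Let $T$ be the $\tau\times\tau$ matrix with ones immediately above the diagonal and zeros elsewhere. Consider

$$
\begin{pmatrix}M&B\\C&E+T\end{pmatrix}.
$$

The Schur complement of $M$ is the invertible bidiagonal matrix $T-\Lambda$. The lower right block of the inverse is therefore $(T-\Lambda)^{-1}$, whose $(1,\tau)$ entry is $-\delta_1\cdots\delta_\tau=-|\det M|$. ∎

The last step removes the large entries from the border.

*Proof of Proposition 6.* Apply Lemma 7 to a design attaining $D(\mathbf m)$, and call the result $M'$. If $|\det M'|=1$, the claim follows from $V\ge1$. Otherwise border $M'$ using Lemma 8. All entries are less than $2^L$, where $L=\lceil\log_2(N^2+2)\rceil$.

We describe how to *split* a column with variable $u_0$. For $0\le l<L$ and $j\in[m]$, define

$$
v_l=-u_l,\qquad v_l'=-u_l,\qquad u_{l+1}=-(v_l+v_l'),\qquad u_{l,j}=-v_l.
$$

These equations force $u_{l,j}=2^lu_0$. In each old equation, replace the term $cu_0$ by the sum of $u_{l,j}$ over the positions $l$ of the ones in the binary expansion of $c$. The index $j$ may be chosen separately for each equation.

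Solutions of the old system correspond exactly to solutions of the new one with zero right-hand side in the added equations. So the new matrix is invertible, and its inverse contains the old inverse as a submatrix. By transposition we can also split a row, choosing $j$ separately for each column.

First split each border column, choosing $j$ arbitrarily. Then split each original border row, using index $j$ for the $j$th column of each colour of $M'$, and index 1 for all other columns. Every entry is now zero or one, and no row has two ones in columns of $M'$ with the same colour.

Give each column outside $M'$ its own new colour. The result is a design whose inverse has an entry of absolute value $|\det M'|$. The number of new colours is at most

$$
t+2tL(m+3)=O(m^2N^{2/3}\log^{3/2}N).
$$

Monotonicity of $V$ completes the proof. ∎

## 6 Games with many actions

To apply Proposition 6 we need designs that nearly attain the determinant bound in Lemma 2. They are constructed in Appendix A.

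**Proposition 9.** *Let $\mathbf m$ have order $N$ and $k$ entries in $\{g,g+1\}$, where $2\le g\le2\log^3k$. As $k\to\infty$, uniformly over such types,*

$$
\log D(\mathbf m)\ge\log H(\mathbf m)-o(N).
$$

*Proof of Theorem 1(a).* Discard the colours with $m_a=1$, which affects neither $V$ nor $H$. At least $\min\{k,d-1\}$ colours remain, and we now write $k$ for their number. The type $\mathbf m$ has order $N=r-1\ge k$ and entries in $\{g,g+1\}$ for some $g\ge2$. We show that $\log V(\mathbf m)\ge\log H(\mathbf m)-o(N)$ as $k\to\infty$, uniformly over these types.

**Case 1: $g\le\log^3k$.** Let $s=\lceil C(g+1)^2N^{2/3}\log^{3/2}N\rceil=k^{2/3+o(1)}$, and obtain $\mathbf m'$ by deleting $s$ colours. This deletes $o(N/\log N)$ columns. By monotonicity, Proposition 6, Proposition 9 and (4),

$$
\log V(\mathbf m)\ge\log V(\mathbf m',2^{(s)})\ge\log D(\mathbf m')-2N^{2/3}\ge\log H(\mathbf m)-o(N).
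$$

**Case 2: $g>\log^3k$.** We join smaller designs so that their inverse entries multiply, as Alon and Vũ [1997] do for uncoloured matrices. Let $g_0=\lceil\log k\rceil$ and $N'=(k-1)(g_0-1)$. By Case 1 and (5), there is a design $M$ of type $g_0^{(k-1)}$ with an entry $\mu=(M^{-1})_{jx}$ satisfying

$$
\log|\mu|\ge\tfrac{N'}2(\log k-o(1)).
$$

Take $b=\lfloor(g-1)/(g_0-1)\rfloor$ disjoint copies of $M$, with variables $w^{(1)},\dots,w^{(b)}$. For each $i<b$, define $u_i=-w_j^{(i)}$ in the unused colour $k$. Add $u_i$ to the left-hand side of equation $x$ in copy $i+1$.

This gives an invertible block triangular design that uses each colour at most $g-1$ times. With right-hand side $e_x$ in the first copy and zero elsewhere, the solution has $w_j^{(b)}=\mu^b$. Since $N\le kg$,

$$
bN'\ge(k-1)(g-g_0)\ge N\big(1-o(1/\log k)\big).
$$

Hence $\log V(\mathbf m)\ge\frac N2\log k-o(N)$. The result follows from $H(\mathbf m)\le k^{(N+1)/2}$. ∎

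## 7 Discussion

Theorem 1 locates the horizon at which all learnable games of a given size become learnable in practice. Some games have regret at least $n/350$ for every $n\le V^2$. Every globally observable game has small average regret once $n$ is much larger than $H^2$ times a polynomial in $k$ and $r$. For the three-action example with 100 outcomes, the first range extends beyond $10^{22}$ rounds.

**Exploration by optimisation.** For non-degenerate globally observable games, Lattimore and Szepesvári [2020a] obtain regret $O((c_{\mathcal G}n)^{2/3}\log^{1/3}k)$. Their constant is $\max\{1,2k\|G\|_\infty\}$, where each coordinate of $G$ is a sum of at most $k$ solutions of (2). Proposition 5 gives $c_{\mathcal G}\le4k^2rH$. So, as $k$ and $d$ grow, no algorithm improves on their worst case by more than a factor $e^{o(r)}\operatorname{poly}(k)$.

**Degenerate games.** In a non-degenerate locally observable game without duplicates, each comparison uses two actions, and estimators of size $O(m)$ suffice. Theorem 1(c) and Remark 4 show that one degenerate or duplicate action can make the constant exponential. The assumptions behind the polynomial bound therefore cannot be dropped, even when $k=3$.

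**Open questions.** We have not determined the exact exponential rate for any fixed $k\ge3$. The error term in Theorem 1(a) is not explicit. The polynomial factors in $k$ are absorbed by $e^{o(r)}$ only when $\log k=o(r)$, and we have not tried to optimise them.

## References

- N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 79, 1997.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and Cs. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 39, 2014.
- R. C. Bose and K. A. Bush. Orthogonal arrays of strength two and three. *Ann. Math. Statist.*, 23, 1952.
- A. E. Brouwer, A. M. Cohen and A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.
- C.-S. Cheng. Orthogonal arrays with variable numbers of symbols. *Ann. Statist.*, 8, 1980.
- H. Davenport. *Multiplicative Number Theory*. Third edition, Springer, 2000.
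- F. Di Gennaro, K. Eldowa and N. Cesa-Bianchi. Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158, 2025.
- R. L. Graham and N. J. A. Sloane. Anti-Hadamard matrices. *Linear Algebra Appl.*, 62, 1984.
- J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7, 1994.
- A. S. Hedayat, N. J. A. Sloane and J. Stufken. *Orthogonal Arrays*. Springer, 1999.
- J. Kirschner, T. Lattimore and A. Krause. Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. arXiv:2302.03683, 2023.
- T. Lattimore and Cs. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. *ALT*, 2019a. arXiv:1805.09247.
- T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019b. arXiv:1902.00470.
- T. Lattimore and Cs. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020a. arXiv:1907.05772.
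- T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020b.
- H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Invent. Math.*, 228, 2022.
- A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 47, 1988.
- T. Tsuchiya, S. Ito and J. Honda. Best-of-both-worlds algorithms for partial monitoring. *ALT*, 2023. arXiv:2207.14550.
- T. Tsuchiya, S. Ito and J. Honda. Exploration by optimization with hybrid regularizers: logarithmic regret with adversarial robustness in partial monitoring. *ICML*, 2024. arXiv:2402.08321.

## A Designs with large determinant

We adapt two standard constructions of orthogonal arrays. The first is the recursion of Bose and Bush [1952], applied to a generalised Paley conference matrix. The second is expansive replacement [Hedayat et al., 1999].

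**Lemma 10.** *Let $q$ be prime, let $g\ge2$ divide $q-1$, and let $|\mathbf m|=q$. Then*

$$
D(g^{(q+1)},\mathbf m)\ge q^{(q+1)(g-1)/2}D(\mathbf m).
$$

*Proof.* Choose non-zero representatives $u_0,\dots,u_q$ of the lines through the origin in $\mathbb F_q^2$, and a surjective homomorphism $\gamma:\mathbb F_q^\times\to\mathbb Z_g$. For $i\ne a$, put $c_{ia}=\gamma(\det(u_i,u_a))$.

For a non-trivial character $\chi$ of $\mathbb Z_g$, let $C_\chi$ have entries $\chi(c_{ia})$ off the diagonal and zeros on it. If $i\ne j$, then $\det(u_i,u_a)/\det(u_j,u_a)$ takes each value in $\mathbb F_q^\times$ once as $a$ ranges outside $\{i,j\}$. Hence $C_\chi C_\chi^*=qI$.

Take an array attaining $D(\mathbf m)$, with rows $0,\dots,q$. Replace row $i$ by copies $(i,s)$ for $s\in\mathbb Z_g$. Add new colours $a=0,\dots,q$. In colour $a$, give row $(i,s)$ the level $s+c_{ia}$ if $i\ne a$, and level zero otherwise. Omit level zero of each new colour from the matrix.

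Subtract row $(i,0)$ from each row $(i,s)$ with $s\ne0$. The matrix becomes block triangular. One diagonal block is the matrix of the old array. The other has entries

$$
Q_{(i,s),(a,t)}=\mathbb 1\{s+c_{ia}=t\}-\mathbb 1\{c_{ia}=t\},\qquad s,t\ne0,
$$

for $i\ne a$, and zeros for $i=a$.

For $i\ne a$, the $(i,a)$ block of $Q$ represents translation by $c_{ia}$ on the zero-sum subspace of $\mathbb C^{\mathbb Z_g}$, in the basis $(e_s-e_0)_{s\ne0}$. The non-trivial characters diagonalise all these translations simultaneously. Therefore

$$
|\det Q|=\prod_{\chi\ne1}|\det C_\chi|=q^{(q+1)(g-1)/2}.\qquad∎
$$

We use the following consequence of the Siegel–Walfisz theorem [Davenport, 2000, Chapter 22]. For all sufficiently large $x$ and all $2\le g\le\log^4x$, there is a prime $q\equiv1\pmod g$ with

$$
x(1-\log^{-2}x)\le g(q+1)\le x. \tag{6}
$$

**Lemma 11.** *Let $2\le g\le2\log^3k$ and $N=k(g-1)$. As $k\to\infty$, uniformly in $g$,*

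$$
\log D(g^{(k)})\ge\log H(g^{(k)})-O(N/\log N).
$$

*Proof.* Let $f(x)$ be the value of $D$ for the type of order $x-1$ whose entries all equal $g$, except possibly one smaller entry. Then $f$ is non-decreasing and at least one. Define

$$
\psi(x)=\frac x2\left(\log x-\frac{g\log g}{g-1}\right),\qquad \rho(x)=\psi(x)-\log f(x).
$$

With $r=N+1$, we have $f(r)=D(g^{(k)})$ and $\log H(g^{(k)})=\psi(r)+O(\log g)$. It therefore suffices to bound $\rho(r)$ from above.

Note that $\psi(gx)-\psi(x)=\frac12(g-1)x\log x$. For a prime $q\equiv1\pmod g$, Lemma 10 gives

$$
\rho(g(q+1))\le\rho(q+1)+\tfrac12(g-1)(q+1)\log(1+1/q)\le\rho(q+1)+g.
$$

If $x\ge r/\log^2r$ and $k$ is large, we can choose $q$ as in (6). Since $\psi'(x)\le\frac12\log x$ and $f$ is non-decreasing,

$$
\rho(x)\le\rho(q+1)+g+x/\log x,\qquad q+1\le x/2.
$$

Iterate from $x=r$ until the argument falls below $r/\log^2r$. This takes $O(\log\log r)$ steps, and the errors sum to $O(r/\log r)$. At the final argument, $\rho(x)\le\psi(x)\le r/\log r$. ∎

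*Proof of Proposition 9.* By passing to subsequences, it suffices to consider sequences of types along which $g\to\infty$ or $g$ is constant.

Suppose $g\to\infty$, and let $j$ be the number of entries equal to $g+1$. A direct sum gives $D(\mathbf m)\ge D(g^{(k)})D(2^{(j)})$, where the second factor is one if $j=0$. By Lemma 11, (5) and $j\log(k/j)\le k$,

$$
\log D(g^{(k)})\ge\frac{k(g-1)}2(\log k-o(1)),\qquad
\log D(2^{(j)})\ge\frac j2\log k-O(k).
$$

Since $k=o(N)$, the sum is at least $\frac N2\log k-o(N)\ge\log H(\mathbf m)-o(N)$.

Now suppose $g$ is constant. Let $G-1$ be the least multiple of $g(g-1)$ exceeding $\log k$. Group colours with equal entries into bundles of order $G-1$. Delete the leftover colours, which have fewer than $2G$ columns in total. Call the remaining type $\mathbf m'$ and its bundles $\mathbf m^1,\dots,\mathbf m^K$.

Take a design $M$ of type $G^{(K)}$, with columns ordered by colour, and designs $M_i$ of type $\mathbf m^i$. The product $M\operatorname{diag}(M_1,\dots,M_K)$ is a design of type $\mathbf m'$, because the part of any row in bundle $i$ is either zero or a row of $M_i$. Hence

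$$
D(\mathbf m')\ge D(G^{(K)})\prod_{i=1}^KD(\mathbf m^i),
\qquad\text{while}\qquad
H(\mathbf m')=H(G^{(K)})\prod_{i=1}^KH(\mathbf m^i).
$$

Lemma 11 applies to every factor. The total error in the logarithm is $O(N/\log N)+K\cdot O(G/\log G)=o(N)$. Monotonicity of $D$ and (4) complete the proof. ∎
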